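\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde O}

\title{Nearly Tight Sample Bounds for Learning Stationary Nash Equilibria in $N$-player General-Sum Games with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much play $N$ agents need to learn a stationary Nash equilibrium (NE) of an unknown finite general-sum stochastic game with $S$ states, action counts $A_1,\dots,A_N$ and effective horizon $H$. We assume that play restarts from states chosen independently of the learning, and that the agents see all actions and rewards and share a random seed. We give an online actor-critic algorithm whose squared Nash gaps at the starting states sum to $\tO(H^2S\prod_iA_i)$ with high probability. It needs no irreducibility assumption, but it calls an equilibrium solver and is not computationally efficient. For every $\varepsilon\le H$, it yields an $\varepsilon$-NE from the starting distribution after $\tO(H^3S\prod_iA_i/\varepsilon^2)$ transitions. For finite-horizon games it reduces the known bound of $\tO(H^4S^2\prod_iA_i/\varepsilon^2)$ episodes by a factor $HS$. For discounted games we prove a lower bound that matches up to logarithms, \emph{including the full product of the action counts}, even for a centralized learner that knows the rewards and has a simulator. The lower bound holds for discount factors of at least $1/2$, at least $64$ joint actions, at least polylogarithmically many states and polynomially small $\varepsilon$.
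\end{abstract}

\noindent\textbf{Keywords:} General-sum stochastic games, stationary Nash equilibrium, multi-agent reinforcement learning, sample complexity, adaptive data analysis.

\section{Introduction}

In a stochastic game \cite{shapley}, several agents jointly steer a Markov chain, and each collects its own rewards. Every finite discounted game has a Nash equilibrium in stationary strategies \cite{fink}. A basic goal of multi-agent reinforcement learning is to reach one by playing, without knowing the game.

Prasad, Prashanth and Bhatnagar \cite{ppb} proposed the online actor-critic scheme ON-SGSP for this purpose. Their agents observe one another's actions and rewards. Their analysis is asymptotic and assumes irreducibility, and they suggest restarts for games in which irreducibility fails. They report about $21$ iterations per state on a game with $810{,}000$ states, stress that an iteration does not cost time exponential in $N$, and note that a bound on the number of iterations is missing.

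This raises two questions. Can the amount of play \emph{per state} be essentially independent of the number of states in every general-sum game, although that is too little to estimate the transition law? And can the number of iterations, like the cost of one iteration, avoid the size of the joint action space? We show that, with restarts, the answers are yes and no.

Let $A=\prod_iA_i$ and $H=1/(1-\beta)$, where $\beta$ is the discount factor. Up to logarithmic factors, the number of transitions needed to learn a stationary $\varepsilon$-NE from the starting distribution is
\[
\frac{S\,A\,H^3}{\varepsilon^2}.
\]
The upper bound (Theorem \ref{thm:upper} and Corollary \ref{cor:pac}) holds for all $\varepsilon\le H$. It is attained by agents who restart from states independent of the learning, observe all actions and rewards, share a random seed and have unlimited computation. The lower bound (Theorem \ref{thm:lower}) holds for every $N\ge2$ and all $A_i\ge2$, provided $A\ge64$, $\beta\ge1/2$, $S\ge(\log A)^c$ and $\varepsilon\le(AH)^{-c}$, where $c$ is an absolute constant.

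The argument has four steps.
\begin{description}
\item[Step 1 (A critic that can be reused):] Equilibrium values can jump when the data change, so they can fit the sampling noise. Guarding against all value functions costs a factor $S$. We instead use a chain of estimators, each of which corrects the overfitting of its predecessor.
\item[Step 2 (An optimistic actor):] The actor solves the equilibrium conditions against the critics' upper confidence bounds. It repeats this until its own value functions pass the critics' tests.
\item[Step 3 (Separating exploration from estimation):] Online, a transition also decides which states get explored, and this is a second route to overfitting. We use some episodes only to decide how much data each critic gets, and the others only as data.
\item[Step 4 (A hidden permutation):] For the lower bound, we store a permutation of the joint actions in slightly biased self-loops. A network of polylogarithmically many states forces every stationary equilibrium to invert the permutation at one point.
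\end{description}

\paragraph{Map of the paper.} Section \ref{sec:related} discusses earlier work and Section \ref{sec:defs} fixes the model. Sections \ref{sec:critic} and \ref{sec:alg} describe the critic and the algorithm. Section \ref{sec:lower} states the lower bound. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

\textbf{Online learning.} For Markov Nash equilibria of general-sum games with horizon $H$, the best online bound we know is $\tO(H^4S^2A/\varepsilon^2)$ episodes, due to Liu, Yu, Bai and Jin \cite{lybj}. Like them, we play an equilibrium of an optimistic game. We obtain $\tO(H^3SA/\varepsilon^2)$, which has the dependence on $H$, $S$ and $\varepsilon$ of the single-agent lower bound \cite{dmkv}. For one agent, Zhang, Chen, Lee and Du \cite{zcld} attain this rate for all $\varepsilon$, also using doubling batches. Their optimism argument compares with the optimal value function, which does not depend on the data. In a game the comparison is with a best response to learned strategies, which does.

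\textbf{Learning with a simulator.} Azar, Munos and Kappen \cite{amk} found the rate $H^3/\varepsilon^2$ per state-action pair for one agent. We use their total-variance argument and their self-loop construction. Solving the empirical game is analysed in \cite{zkby} for zero-sum games and in \cite{ssm} for general-sum games. The lower bounds of \cite{zkby}, on which \cite{ssm} also draws, contain the product of the action counts when the learner must sample before seeing the rewards. When the rewards are known they contain only the sum. For coarse correlated equilibria of finite-horizon games, the sum suffices \cite{lcwc}.

\textbf{Query and computational complexity.} In one-shot games with constant $\varepsilon$, approximate equilibria need $2^{\Omega(N)}$ payoff queries \cite{bab,rub}, and $A^{1-o(1)}$ for two agents with equally many actions \cite{gr}. For stochastic games, Theorem \ref{thm:lower} gives $A$ up to logarithms, for all action counts, together with the factor $SH^3/\varepsilon^2$. Its construction borrows the embedding of paths in fixed point problems \cite{hpv,cd}, the use of shifted copies to handle unreliable comparisons \cite{dgp}, and the simulation of gates by states \cite{dgz,jms}.

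\textbf{Adaptive data analysis.} Reusing a sample for adaptively chosen queries is the subject of \cite{dfh,bns}. One level of our critic is a variant of private multiplicative weights \cite{hr}. That method needs order $\alpha^{-3}$ samples for accuracy $\alpha$, which is unavoidable if the answers must also match the sample \cite{lt}. Gribelyuk et al.\ \cite{glm} answer $k$ queries from $\tO(\sqrt k/\alpha+\alpha^{-2})$ samples by learning a reweighting. Our critic also reweights. We need polylogarithmic dependence on $k$ and an error that scales with the standard deviation, so we prove that statement as a tool. We claim no priority for the rate $\alpha^{-2}$. The proof uses information bounds for single samples \cite{fs,bzv} and the posterior viewpoint of \cite{jln}.

\section{Formal Definitions}\label{sec:defs}

We use Shapley's formulation with a terminal state $\dagger$, which covers both discounted and finite-horizon games. There are $N$ agents and a finite set $\cS$ of $S$ states, and $\cY=\cS\cup\{\dagger\}$. A \emph{pair} $z=(x,a)$ consists of a state and a joint action $a=(a^1,\dots,a^N)$. Let $M<\infty$ be the number of pairs. When $z$ is played, agent $i$ receives $r^i(z)\in[0,1]$ and the next state has law $P_z$ on $\cY$. An \emph{episode} lasts until $\dagger$ is reached.

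\begin{assumption}\label{as:H}
From every state and under every way of playing, the expected number of stages in an episode is at most a known number $H\ge1$.
\end{assumption}

A game with discount factor $\beta$ fits this model with $H=1/(1-\beta)$, by restarting with probability $1-\beta$ after each stage. A game with horizon $H$ fits it by including the stage number in the state.

\paragraph{Notation.} For a measure $Q$ and a function $g$ on $\cY$, we write $Q(g)=\sum_yQ(y)g(y)$. Value functions vanish at $\dagger$. The letter $C$ denotes absolute constants, and $\tO$ hides powers of logarithms of the problem parameters.

\begin{definition}\textbf{(Nash gap)}
Let $\pi=(\pi^1,\dots,\pi^N)$ be a profile of independent stationary strategies. Let $v^i_\pi(x)$ be agent $i$'s expected total reward from $x$, and let $v^{i,*}_\pi(x)$ be its supremum over all strategies of agent $i$ against $\pi^{-i}$. Put
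\[
\gap^i_\pi(x)=v^{i,*}_\pi(x)-v^i_\pi(x).
\]
We call $\pi$ an \emph{$\varepsilon$-NE from a distribution $\rho$} on $\cS$ if $\rho(\gap^i_\pi)\le\varepsilon$ for all $i$.
\end{definition}

Against $\pi^{-i}$, agent $i$ faces a transient Markov decision process. So $v^{i,*}_\pi$ satisfies the Bellman equation, and one stationary strategy attains it at all states \cite{fv}.

\begin{assumption}\label{as:protocol}
The agents play $K$ episodes. The starting states $x^1,\dots,x^K$ are arbitrary, but are fixed independently of the play and of the agents' randomness. The agents know neither $r$ nor $P$. They observe the states, the joint actions and all rewards, and they share a random seed.
\end{assumption}

\section{A Critic That Can Be Reused}\label{sec:critic}

\paragraph{Basic idea.} A critic holds a sample from an unknown law $P$ on $\cY$ and publishes a positive measure $Q$. Given a set $B$, it either certifies that $Q(B)$ is close to $P(B)$ or changes $Q$. It has $L$ levels, each with its own batch of samples. Level $j$ has work to do only when the queries distinguish batch $j$ from batch $j-1$. Queries can do this only with information revealed by earlier updates. As a result, the expected number of updates falls geometrically with $j$, and the last batch stays effectively unused.

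\paragraph{Update rule.} Let $D_1,\dots,D_L$ be the empirical distributions of $L$ independent batches of $n$ samples from $P$. Put
\[
\kappa=14L/\sqrt n,\qquad \alpha=100L^2/\sqrt n .
\]
The critic stores functions $f_1,\dots,f_L$ on $\cY$, initially zero. They define, pointwise,
\[
w_j=\min\{e^{f_j},1+1/L\},\qquad Q_0=0,\qquad Q_j=w_jQ_{j-1}+e^{f_j-L},\qquad Q=Q_L .
\]
To \emph{test} a set $B\subseteq\cY$, put
\[
g_L=\one_B,\qquad g_{j-1}=w_jg_j,\qquad p_j=Q_j(g_j),\qquad d_j=\sqrt{p_j+9L^2\kappa^2}.
\]
For $j=1,\dots,L$ in order, make the following \emph{comparison} for $s=+1$ and then for $s=-1$. Draw a fresh standard logistic variable, divide it by $L$, and clip it to $[-1,1]$ to get $\xi$. If
\begin{equation}\label{eq:alarm}
s\,\frac{D_j(g_j)-p_j}{\kappa d_j}+\xi>3j-1,
\end{equation}
raise an \emph{alarm}: replace $f_j$ by $f_j+s\kappa g_j/(12d_j)$ and end the test, which \emph{fails}. A test with no alarm \emph{passes}.

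\begin{proposition}\label{prop:critic}
Let $L\ge20$ and $n,R,|\cY|\le2^{L/4}$. Suppose at most $R$ sets are tested, each chosen from the outcomes of earlier comparisons and from randomness independent of the critic's samples and noise. Then:
\begin{enumerate}
\item[(i)] at most $n$ tests fail;
\item[(ii)] with probability at least $1-2^{-L/2}$, every test that passes is \emph{accurate}, meaning that $|\sqrt{Q(B)}-\sqrt{P(B)}|\le\alpha$ at the time of the test.
\end{enumerate}
\end{proposition}

\section{SPLIT-AC: Online and Decentralized}\label{sec:alg}

Fix $\delta\in(0,1)$. Put $\bar T=8HK/\delta$ and $L=\lceil c_0\log(2NMHK/\delta)\rceil$, where $c_0$ is a large absolute constant.

\paragraph{Actor.} At any time some pairs $z$ have a critic for $P_z$, with measure $Q_z$ and accuracy $\alpha_z$. For such a pair define
\[
U_z(B)=\min\Big\{\big(\sqrt{Q_z(B)}+\alpha_z\big)^2,\ 1-\big(\sqrt{Q_z(\cY\setminus B)}-\alpha_z\big)_+^2\Big\}.
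\]
For $v^i\in[0,H]^{\cS}$, let $q^i(z)$ be
\[
r^i(z)+\int_0^HU_z(\{v^i>s\})\,ds
\]
clipped to $[0,H]$. For a pair without a critic, let $q^i(z)=H$. The actor finds $(v,\pi)$ such that, for all $i$, $x$ and $a^i$,
\begin{equation}\label{eq:fixed}
v^i(x)=\E_{a\sim\pi(x)}\,q^i(x,a)\ \ge\ \E_{a^{-i}\sim\pi^{-i}(x)}\,q^i(x,a^i,a^{-i}).
\end{equation}
These are the SG-SP conditions of \cite{ppb}, with optimistic action values.

A solution exists. Indeed, $q^i$ is continuous in $v^i$, since changing one coordinate of $v^i$ by $t$ changes the bounded integrand only on an interval of length $|t|$. Kakutani's theorem then applies to the correspondence that sends $(v,\pi)$ to the values $\E_\pi q^i$ and the best replies for $q^i$ at each state.

The actor next has every critic test every set $\{v^i>s\}$, $0\le s\le H$, and its complement. There are at most $2N(S+1)$ such sets. If a test fails, the actor solves \eqref{eq:fixed} again with the updated critic. Otherwise it returns $(v,\pi)$.

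\paragraph{Update rule.} After each episode, a common fair coin labels it a \emph{count episode} or a \emph{data episode}. Each pair $z$ has a \emph{stack}, which lists in order the next states observed after $z$ in data episodes.

For integers $j\ge0$ with $2^j\le\bar T$, let $c(z,j)$ be the number of count episodes so far in which $z$ was played at least $2^j$ times. Put
\[
m_z=\max\{2^jc(z,j):\ c(z,j)\ge L\},\qquad\max\emptyset=0 .
\]
If $m_z\ge8L$, let $n_z$ be the largest power of two with $8Ln_z\le m_z$. The algorithm, which we call SPLIT-AC, does the following for $k=1,\dots,K$.
\begin{enumerate}
\item If $k=1$ or a critic has just been created, call the actor. Let $(v_k,\pi_k)$ be its latest output.
\item Play episode $k$ with $\pi_k$, each agent drawing its actions privately.
\item Toss the coin, and update either the counts or the stacks.
\item For each $z$ whose $n_z$ has changed or has just become defined, discard its critic. Create a new one with batch size $n_z$ from entries $Ln_z+1,\dots,2Ln_z$ of its stack.
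\end{enumerate}
If a stack is too short in step 4, there is a \emph{shortage}, and the agents keep $\pi_k$ for all remaining episodes.

Every agent runs its own copy of this procedure. With the shared seed and a common rule for choosing among solutions of \eqref{eq:fixed}, all copies agree. Rewards are needed only for pairs with a critic, and these have been observed.

\paragraph{Main result.}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:H} and \ref{as:protocol}, SPLIT-AC changes its profile at most $ML$ times. With probability at least $1-\delta$,
\[
\sum_{k=1}^K\Big(\max_i\gap^i_{\pi_k}(x^k)\Big)^2\le C\,MH^2L^9 .
\]
\end{theorem}

In particular, the gaps sum to $\tO(H\sqrt{MK})$, with no additional lower-order term. Also, for all $\varepsilon>0$ at once, only $\tO(MH^2/\varepsilon^2)$ episodes have a gap above $\varepsilon$.

\begin{corollary}\label{cor:pac}
Suppose in addition that the starting states are independent draws from $\rho$, and let $0<\varepsilon\le H$. With probability at least $1-\delta$, the agents can find a stationary $\varepsilon$-NE from $\rho$ in $\tO(MH^2/\varepsilon^2)$ episodes. These contain $\tO(MH^3/\varepsilon^2)$ transitions in expectation.
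\end{corollary}

\begin{remark}\textbf{(Finite horizon)}
With $S$ states and $A$ joint actions at each of $H$ stages, we have $M=HSA$. So a Markov $\varepsilon$-NE is learned in $\tO(H^3SA/\varepsilon^2)$ episodes.
\end{remark}

\begin{remark}\textbf{(One trajectory)}
In a discounted game that is irreducible under all stationary profiles, as in \cite{ppb}, a restart can be replaced by playing on until a fixed state $x^\circ$ is reached. Theorem \ref{thm:upper} then applies with $x^k=x^\circ$. The waiting stages are an extra cost that our bounds do not count.
\end{remark}

\begin{remark}\textbf{(Computation)}
The bounds concern samples only. The actor solves equilibrium problems, and finding approximate stationary equilibria is PPAD-hard even in a known game \cite{dgz,jms}. The critics store functions on $\cY$, so the algorithm is not model-free in the sense of small memory.
\end{remark}

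\section{A Matching Lower Bound}\label{sec:lower}

Checking an equilibrium involves only unilateral deviations, so changing one rarely used joint action usually leaves it intact. The product of the action counts must therefore come from the difficulty of \emph{finding} an equilibrium.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $N\ge2$, let $A_1,\dots,A_N\ge2$ with $A=\prod_iA_i\ge64$, and let $\beta\in[1/2,1)$ and $H=1/(1-\beta)$. Let $S\ge(\log A)^c$ and $0<\varepsilon\le(AH)^{-c}$. Consider $\beta$-discounted games with $S$ states in which agent $i$ has $A_i$ actions at every state.

There are rewards and a distribution $\rho$, both known to the learner, for which the following holds. Suppose a learner draws at most $T$ transitions from adaptively chosen pairs and, for every transition law, outputs a stationary $\varepsilon$-NE from $\rho$ with probability at least $1/2$. Then
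\[
T\ge\frac{S\,A\,H^3}{\varepsilon^2(\log A)^c}.
\]
\end{theorem}

By Markov's inequality, $K$ episodes contain at most $10KH$ transitions with probability at least $9/10$. So for $\delta\le1/4$, Corollary \ref{cor:pac} is optimal up to logarithms in the range of Theorem \ref{thm:lower}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:critic}}

Condition on the outside randomness. The tested sets and the functions $f_j$ are then determined by the transcript $\cT$ of the outcomes of the comparisons. Let $F_j$ be the number of alarms at level $j$. We have $0\le g_j\le(1+1/L)^L\le3$ and, with $p_0=0$,
\[
p_j=p_{j-1}+\sum_ye^{f_j(y)-L}g_j(y).
\]
So $p_j$ and $d_j$ are nondecreasing in $j$. Also $p_j+3L\kappa d_j\le2d_j^2$.

\subsubsection*{Step 1: Each alarm raises a potential}
Put $D_0=0$, $\psi(t)=\int_0^t\min\{e^u,1+1/L\}\,du$ and
\[
\Psi_j=D_j(f_j)-D_{j-1}(\psi(f_j))-e^{-L}\sum_y\big(e^{f_j(y)}-1\big).
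\]
This starts at $0$ and changes only at alarms of level $j$. Consider such an alarm, and let
\[
\hat p=D_{j-1}(g_{j-1})+\sum_ye^{f_j(y)-L}g_j(y).
\]
If $j=1$, then $\hat p=p_1$. Otherwise level $j-1$ raised no alarm in this test, so \eqref{eq:alarm} gives
\[
|\hat p-p_j|=|D_{j-1}(g_{j-1})-p_{j-1}|\le3(j-1)\kappa d_j .
\]
The alarm gives $s(D_j(g_j)-p_j)>(3j-2)\kappa d_j$. Hence $s(D_j(g_j)-\hat p)>\kappa d_j$ and $\hat p\le2d_j^2$.

Since $\log\psi'$ is $1$-Lipschitz, for $|t|\le1$ we have
\[
\psi(f+t)-\psi(f)\le\psi'(f)(e^t-1)\le\psi'(f)(t+t^2).
\]
The same holds with $\exp$ in place of $\psi$. Apply this with $t=s\lambda g_j(y)$, where $\lambda=\kappa/(12d_j)\le1/3$. The potential increases by at least
\[
\lambda s(D_j(g_j)-\hat p)-3\lambda^2\hat p\ \ge\ \kappa^2/12-\kappa^2/24 .
\]
So at the end,
\begin{equation}\label{eq:pot}
\kappa^2F_j/24\le\Psi_j .
\end{equation}
Maximizing over $t$ shows that, for $\nu\in[0,1]$,
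\begin{equation}\label{eq:conj}
\nu t-e^{-L}(e^t-1)\le\nu L+e^{-L}.
\end{equation}
As $\psi\ge-1$, this gives $\Psi_j\le L+2\le2L$. Thus $\sum_jF_j\le48L^2/\kappa^2\le n$, which is (i). This step did not use the bound $R$.

\subsubsection*{Step 2: Few alarms reveal little about a sample}
Let $I_j$ be the mutual information between $\cT$ and one sample $X$ of batch $j$. By symmetry it is the same for every sample of the batch. For a comparison at level $j$, put
\[
u=L\Big(s\,\frac{D_j(g_j)-p_j}{\kappa d_j}-(3j-1)\Big),\qquad\varphi(u)=\frac1{1+e^{-u}} .
\]
The alarm probability is $0$ if $u\le-L$, is $1$ if $u>L$, and is $\varphi(u)$ otherwise. Let $u'$ be obtained from $u$ by deleting the term $g_j(X)/n$ from $D_j(g_j)$. Then
\[
|u-u'|=\frac{Lg_j(X)}{n\kappa d_j}\le\frac1{n\kappa^2}\le1 .
\]

Define a reference law for $\cT$ by using $\varphi(u')$ at level $j$ and the true probabilities at the other levels. It depends only on the samples other than $X$. These are independent of $X$, so $I_j$ is at most the conditional mutual information given them. That in turn is at most the expected Kullback--Leibler divergence of the law of $\cT$, given all samples, from the reference law. By the chain rule, this is the expected sum of the divergences of the level-$j$ comparisons, of which there are at most $2R$.

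A comparison with $u\notin(-L,L]$ contributes at most $e^{1-L}$. Any other contributes at most $2\varphi(u)(u-u')^2$. This follows from Taylor's formula for $\log(1+e^u)$, whose second derivative is at most $e\varphi(u)$ on $[u-1,u+1]$. For such a comparison $D_j(g_j)\le p_j+3L\kappa d_j\le2d_j^2$. So the average of $(u-u')^2$ over the $n$ choices of $X$ is
\[
\frac{L^2D_j(g_j^2)}{n^2\kappa^2d_j^2}\le\frac{6L^2}{n^2\kappa^2}.
\]
The alarm probabilities at level $j$ have expected sum $\E F_j$. Therefore
\begin{equation}\label{eq:info}
I_j\le\frac{12L^2}{n^2\kappa^2}\,\E F_j+6Re^{-L}.
\end{equation}

\subsubsection*{Step 3: Little information allows few alarms}
We claim that for $\mu,\nu\in[0,1]$ and all real $t$,
\begin{equation}\label{eq:point}
\nu t-\mu\psi(t)-e^{-L}(e^t-1)\le12L^2(\sqrt\nu-\sqrt\mu)^2+e^{-L}.
\end{equation}
The case $\mu=\nu=0$ is trivial. If $\mu>0$ and $\nu\le(1+1/L)\mu$, then
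\[
\sup_t\,[\nu t-\mu\psi(t)]=\nu\log\frac\nu\mu-\nu+\mu\le\frac{(\nu-\mu)^2}\mu\le6(\sqrt\nu-\sqrt\mu)^2,
\]
and the claim follows. If $\nu>(1+1/L)\mu$, split $\nu$ into $(1+1/L)\mu$ and a remainder of at most $\nu-\mu$. By the last display, the first part together with $-\mu\psi(t)$ contributes at most $\mu/L^2\le\nu-\mu$. Apply \eqref{eq:conj} to the remainder. The left side of \eqref{eq:point} is then at most $(L+1)(\nu-\mu)+e^{-L}$. This proves the claim, because
\[
(\sqrt\nu-\sqrt\mu)^2\ge\frac{(\nu-\mu)^2}{4\nu}\ge\frac{\nu-\mu}{4(L+1)} .
\]

Let $\nu_j=\E[D_j\mid\cT]$, the conditional law of a sample of batch $j$. Then
\[
\E\sum_y\big(\sqrt{\nu_j(y)}-\sqrt{P(y)}\big)^2\le\E\,\mathrm{KL}(\nu_j\|P)=I_j .
\]
The final $f_j$ is a function of $\cT$, and $\Psi_j$ is affine in $(D_j,D_{j-1})$. For $j\ge2$, condition on $\cT$ and apply \eqref{eq:point} at each $y$. This gives
\[
\E\Psi_j\le24L^2(I_j+I_{j-1})+|\cY|e^{-L}.
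\]
Combine this with \eqref{eq:pot}, \eqref{eq:info} and $n\kappa^2=196L^2$. Since $24\cdot24\cdot12/196^2<1/4$,
\[
\E F_j\le\tfrac14(\E F_j+\E F_{j-1})+37\cdot2^{L/2}e^{-L}.
\]
Hence $\E F_L\le3^{1-L}n+74\cdot2^{L/2}e^{-L}\le\frac12\,2^{-L/2}$.

\subsubsection*{Step 4: The last batch certifies accuracy}
Consider the run in which the comparisons of level $L$ are skipped, cut off after $R$ tests. Its tested sets are independent of $D_L$. By the Chernoff bound, they all satisfy $|\sqrt{D_L(B)}-\sqrt{P(B)}|\le\kappa$, except with probability at most $2Re^{-n\kappa^2}\le\frac12\,2^{-L/2}$. When $F_L=0$, the true run tests the same sets.

A passed test has $|D_L(B)-Q(B)|\le3L\kappa\sqrt{Q(B)+9L^2\kappa^2}$, which implies $|\sqrt{D_L(B)}-\sqrt{Q(B)}|\le6L\kappa$. As $6L\kappa+\kappa\le\alpha$, part (ii) follows. \qed

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:pac}}

Always $n_z\le m_z\le K\bar T$. By Proposition \ref{prop:critic}(i), the system \eqref{eq:fixed} is solved at most $1+4MK\bar T$ times. So each critic receives at most $R=2N(S+1)(1+4MK\bar T)$ tests. For large $c_0$, the size conditions of Proposition \ref{prop:critic} hold, and $n_z$ and $j$ each take at most $L$ values. In particular the profile changes at most $ML$ times.

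\subsubsection*{Step 1: No long episode and no shortage}
By Markov's inequality, all episodes have length at most $\bar T$, except with probability $\delta/8$.

Fix $z$ and $j$, and consider the episodes in which $z$ is played at least $2^j$ times. Each coin is tossed after its episode, so their labels are independent fair coins. By Hoeffding's inequality, fewer than a fifth of the first $t$ of them are data episodes with probability at most $e^{-0.18t}$. A union bound over $z$, $j$ and $L\le t\le K$ costs at most $MLKe^{-0.18L}\le\delta/8$.

Outside this event, $c(z,j)\ge L$ implies that the stack of $z$ has at least $2^jc(z,j)/4$ entries. So it has at least $m_z/4\ge2Ln_z$ entries, and there is no shortage.

\subsubsection*{Step 2: All passed tests are accurate}
We can realize the process by drawing in advance the coins and an infinite i.i.d.\ stack for each pair. Data episodes read their transitions from the stacks. Count episodes use separate randomness.

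Define an \emph{ideal process} on the same probability space. It skips the data episodes and creates each critic on schedule from the predrawn entries. The two processes perform the same tests until the first shortage.

Fix a pair and a batch size, and consider the corresponding critic in the ideal process. No episode and no other critic reads its entries. The starting states are independent of them by Assumption \ref{as:protocol}. So these entries affect the ideal process only through the outcomes of this critic's comparisons, and Proposition \ref{prop:critic} applies. A union bound over the at most $ML$ possible critics costs $ML2^{-L/2}\le\delta/8$.

From now on we work outside the three exceptional events of Steps 1 and 2.

\subsubsection*{Step 3: The gap is bounded by the uncertainty along the play}
Put $\omega_z=\min\{1,8L\alpha_z\}$ if $z$ has a critic, and $\omega_z=1$ otherwise.

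\begin{lemma}\label{lem:gap}
Let $(v,\pi)$ be an output of the actor whose final tests were all accurate. Let $z_1,z_2,\dots$ be the pairs of an episode played with $\pi$ from $x$, and let $\theta=\E\min\{1,\sum_t\omega_{z_t}^2\}$. Then for every $i$,
\[
\gap^i_\pi(x)\le v^i(x)-v^i_\pi(x)\le14H\sqrt\theta .
\]
\end{lemma}

\begin{proof}
We drop the index $i$. We first show that for every pair $z$,
\begin{equation}\label{eq:sandwich}
\min\{H,\,r(z)+P_z(v)\}\le q(z)\le r(z)+P_z(v)+b(z),\qquad b(z)=\omega_z\sqrt{\Var_{P_z}v}+\omega_z^2H .
\end{equation}
This is clear if $z$ has no critic. Otherwise let $B=\{v>s\}$ and $\mu(s)=\min\{P_z(B),1-P_z(B)\}$. Accuracy for $B$ and its complement gives
\[
P_z(B)\le U_z(B)\le P_z(B)+4\alpha_z\sqrt{\mu(s)}+4\alpha_z^2 .
\]
Integrating the left inequality gives the lower bound in \eqref{eq:sandwich}.

The upper bound is trivial if $\omega_z=1$, so assume $\omega_z=8L\alpha_z<1$. By Chebyshev's inequality, $\mu(s)\le\Var_{P_z}v/(s-P_z(v))^2$. Use this when $|s-P_z(v)|>\alpha_zH$, and $\mu(s)\le1$ otherwise. Then
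\[
\int_0^H\sqrt{\mu(s)}\,ds\le2\alpha_zH+2\log(1/\alpha_z)\sqrt{\Var_{P_z}v}.
\]
Since $\log(1/\alpha_z)\le L$, the upper bound follows.

\emph{Optimism.} By Assumption \ref{as:H}, $r(z)+P_z(v^*_\pi)\le H$. So \eqref{eq:sandwich} gives
\[
r(z)+P_z(v_\pi^*)-q(z)\le P_z\big((v^*_\pi-v)_+\big).
\]
Average over a stationary best response and $\pi^{-i}$, and use \eqref{eq:fixed}. At every state, $(v^*_\pi-v)_+$ is then at most its expectation at the next state. The episode ends almost surely, so $v^*_\pi\le v$. This is the first inequality of the lemma.

\emph{Size of the optimism.} Let $x_t$ be the state at stage $t$. Let $\tau$ be the first stage at which $\sum_{s\le t}\omega_{z_s}^2\ge1$, or the last stage if there is none. The event $\{t\le\tau\}$ is determined before the action at stage $t$. Moreover,
\[
\E\sum_{t\le\tau}\omega_{z_t}^2\le2\theta,\qquad \E\,v(x_{\tau+1})\le H\theta .
\]
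Put $G=\E\sum_{t\le\tau}b(z_t)$ and $V=\E\sum_{t\le\tau}\Var_{P_{z_t}}v$. Both are finite. By \eqref{eq:fixed} and \eqref{eq:sandwich}, $v\le\E_\pi[r+P(v)+b]$ at every state, where $\E_\pi$ averages over the joint action. Summing up to $\tau$ gives
\[
v(x)-v_\pi(x)\le G+H\theta .
\]
By Jensen's inequality, at every state,
\[
v^2-\E_\pi[P(v)^2]\le v^2-(\E_\pi P(v))^2\le2H\,\E_\pi[r+b].
\]
Telescoping $V=\E\sum_{t\le\tau}[v(x_{t+1})^2-P_{z_t}(v)^2]$ therefore gives $V\le H^2+2H(H+G)$. By the Cauchy--Schwarz inequality,
\[
G\le\sqrt{2\theta V}+2\theta H\le H\sqrt{6\theta}+2\sqrt{\theta HG}+2\theta H\le H\sqrt{6\theta}+G/2+4\theta H .
\]
As $\theta\le1$, we get $G\le13H\sqrt\theta$.
\end{proof}

\subsubsection*{Step 4: The total uncertainty is small}
A pair with a critic has $n_z>m_z/(16L)$, and a pair without one has $m_z<8L$. So $\omega_z^2\le CL^7/m_z$ whenever $m_z>0$.

Consider a count episode that plays $z$ at least $2^j$ and fewer than $2^{j+1}$ times. With the counts taken before the episode,
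\[
\min\{1,2^{j+1}\omega_z^2\}\le\frac{CL^7}{c(z,j)+1}.
\]
This is trivial if $c(z,j)<L$, and otherwise it follows from $m_z\ge2^jc(z,j)$. The episode then increases $c(z,j)$ by one.

Let $Z_k=\min\{1,\sum_t\omega_{z_t}^2\}$ if episode $k$ is a count episode, and $Z_k=0$ otherwise. Summing a harmonic series for each $z$ and $j$ gives $\sum_kZ_k\le CML^9$.

Let $\theta_k$ be the quantity in Lemma \ref{lem:gap} for episode $k$. Given the past and $x^k$, the variable $Z_k\in[0,1]$ has mean $\theta_k/2$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_{l\le k}(\theta_l/4-Z_l)$ is a supermartingale. So, except with further probability $\delta/2$,
\begin{equation}\label{eq:total}
\sum_k\theta_k\le4\sum_kZ_k+4\log(2/\delta)\le CML^9 .
\end{equation}
Lemma \ref{lem:gap} now gives Theorem \ref{thm:upper}. \qed

\begin{proof}[Proof of Corollary \ref{cor:pac}]
Use $\delta/3$ in place of $\delta$. In the supermartingale argument, condition only on the past and not on $x^k$. Then \eqref{eq:total} holds with $\theta_k$ averaged over $x^k\sim\rho$.

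Put $\Gamma_k=\max_i\rho(v^i_k-v^i_{\pi_k})$. By Lemma \ref{lem:gap} and Jensen's inequality, $\pi_k$ is a $\Gamma_k$-NE from $\rho$, and $\sum_k\Gamma_k^2\le CMH^2L^9$. So for some $K=\tO(MH^2/\varepsilon^2)$, at least half of the indices have $\Gamma_k\le\varepsilon/3$.

Draw $L$ indices uniformly. One of them is of this kind, except with probability $2^{-L}$. For each drawn $k$, play $\pi_k$ in fresh episodes. The value of $v^i_k$ at the starting state, minus agent $i$'s total reward, is an unbiased estimate of $\rho(v^i_k-v^i_{\pi_k})$. Its variance is $O(H^2)$, because Assumption \ref{as:H} bounds the second moment of the episode length by $2H^2$. A median of means over $O(LH^2/\varepsilon^2)$ episodes per index estimates all the drawn $\Gamma_k$ within $\varepsilon/3$, except with probability $\delta/3$. Output the profile with the smallest estimate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

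Identify the joint actions with $\{1,\dots,A\}$ by mixed-radix notation. For a permutation $\sigma$ of this set, let $\mathsf e=\sigma^{-1}(A)$. Put $\tau(j)=\sigma^{-1}(j)$ for $j<A$ and $\tau(A)=A$. The game will store the tables $\sigma$ and $\tau$, and its equilibria will reveal $\mathsf e$.

\subsubsection*{Step 1: A direction field with one singular cell}
Divide $[0,A]^2$ into unit cells. Give the edges of the grid the following increments:
\begin{align*}
(l,i-1)\to(l,i):&\quad\one\{\sigma(i)\le l\}-\one\{i\le l\},\\
(j-1,l)\to(j,l):&\quad\one\{\tau(j)\le l\}-\one\{j\le l\}.
\end{align*}
They vanish on the boundary of the square. Their counterclockwise sum around $[j-1,j]\times[i-1,i]$ is $\one\{\sigma(i)=j\}-\one\{\tau(j)=i\}$.

Now change the vertical edge ending at $(A,A)$ to $1/2$, and the horizontal edge ending there to $-1/2$. This adds $1$ to the sum around the corner cell. The sum is then zero around every cell except
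\[
\square=[A-1,A]\times[\mathsf e-1,\mathsf e].
\]
In every other cell, put height $0$ at the lower left corner, obtain the other corner heights from the increments, and interpolate bilinearly. Adjacent cells agree modulo $1$. This defines a continuous function $h$ from $[0,A]^2\setminus\square$ to $\mathbb R/\mathbb Z$, with partial derivatives bounded by $1$. Put
\[
\vartheta=\pi/4+2\pi h,\qquad d=(\cos\vartheta,\sin\vartheta).
\]

\begin{lemma}\label{lem:field}
For every $t\in[0,A]^2\setminus\square$ there is $l\in\{1,2\}$ such that either $d_l(t)\ge1/2$ and $t_l<A$, or $d_l(t)\le-1/2$ and $t_l>0$.
\end{lemma}

\begin{proof}
Some coordinate has $|d_l|\ge1/2$, which settles interior points. At $(A,A)$ we have $d=-(1,1)/\sqrt2$. Inside the right edge ending at $(A,A)$ we have $\vartheta\in(\pi/4,5\pi/4)$, so $|d_2|\ge1/2$ or $d_1\le-1/2$. Inside the top edge ending there we have $\vartheta\in(-3\pi/4,\pi/4)$, so $|d_1|\ge1/2$ or $d_2\le-1/2$. At all other boundary points $d=(1,1)/\sqrt2$, and some coordinate is less than $A$.
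\end{proof}

\subsubsection*{Step 2: A small network whose solutions locate the cell}
Let $\gamma=A^{-c_1}$ for a large absolute constant $c_1$. Encode each agent's action in binary, using $n_0=O(\log A)$ bits in total. A \emph{network} has variables $p_u\in[0,1]$ of two kinds.
\begin{itemize}
\item A \emph{gate} has an affine form $\ell_u=\lambda_0+\sum_w\lambda_wp_w$ with $|\lambda_0|+\sum_w|\lambda_w|\le1$. It is satisfied if $\ell_u\ge\gamma$ implies $p_u\ge1-\gamma$, and $\ell_u\le-\gamma$ implies $p_u\le\gamma$.
\item A \emph{lookup} has a table $\chi:\{1,\dots,A\}\to\{\pm1\}$ and $2n_0$ address gates. Say that it \emph{addresses} $a$ if these gates are within $\gamma$ of the bits of $a$ and their negations. It is satisfied if, whenever it addresses $a$, we have $p_u\ge3/4$ for $\chi(a)=1$ and $p_u\le1/4$ for $\chi(a)=-1$.
\end{itemize}
Satisfied gates perform AND, OR, NOT and copying on values within $\gamma$ of $\{0,1\}$. A gate can also round the output of a lookup.

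Our network has two special gates with values $X_1,X_2$, which define the point $t=A(X_1,X_2)$. For $k=1,\dots,5$, let $t^k\in[0,A]^2$ be obtained by adding $k/1024$ to each coordinate of $t$ and rounding down to a multiple of $1/128$. Call $k$ \emph{good} if both shifted coordinates are more than $1/4096$ away from all multiples of $1/128$. Each coordinate spoils at most one $k$, so at least three values of $k$ are good.

For each $k$, the network extracts the $O(\log A)$ bits of $t^k$, starting with the most significant. Each bit comes from comparing the shifted coordinate with a threshold that is affine in the earlier bits. For good $k$ the normalized comparisons have margin $\Omega(1/A)$, so every bit is correct within $\gamma$.

A Boolean circuit then finds a cell $[j-1,j]\times[i-1,i]$ containing $t^k$. It reads $\sigma(i)$ and $\tau(j)$ with one lookup per bit, and computes the four increments of the cell. The increments and the position of $t^k$ in the cell take boundedly many values. So a fixed table gives bits $s_{k,l}$ indicating whether $d_l(t^k)>0$, which are correct when $k$ is good and $t^k\notin\square$. Finally, the special gate $X_l$ has the form $\frac1{10}\sum_k(s_{k,l}-\frac12)$.

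The network has $(\log A)^{O(1)}$ variables. Only its lookup tables depend on $\sigma$.

\begin{lemma}\label{lem:net}
If all gates and lookups are satisfied, then $t$ is within $1/16$ of $\square$ in the maximum norm. In particular, $X_2$ determines a list of at most two numbers that contains $\mathsf e$.
\end{lemma}

\begin{proof}
Suppose $t$ is farther away. Obtain $\tilde t$ by moving each coordinate of $t$ that is within $\gamma A\le1/128$ of $0$ or $A$ to that endpoint. All $t^k$ lie in the square of radius $1/64$ about $\tilde t$. This square misses $\square$, and on it $\vartheta$ differs from $\vartheta(\tilde t)$ by at most $2\pi/32<1/2$.

Apply Lemma \ref{lem:field} at $\tilde t$. Suppose $d_l(\tilde t)\ge1/2$ and $\tilde t_l<A$; the other case is symmetric. Then $s_{k,l}\ge1-\gamma$ for at least three $k$. So the form of $X_l$ is at least $\gamma$, and $X_l\ge1-\gamma$. This gives $\tilde t_l=A$, a contradiction.
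\end{proof}

\subsubsection*{Step 3: A game that enforces the network}
Give each variable an owner, agent 1 or agent 2. Agent 1 owns the lookups and the special gates, and agent 2 owns the comparisons that read the special gates. By inserting gates that copy bits, we arrange two further properties. Each gate reads only variables of the other owner. The address gates for agent $i$'s action are not owned by $i$.

The game has one state for each gate and three states $u,u^+,u^-$ for each lookup. Let $m=(\log A)^{O(1)}$ be the number of these states. There is also an absorbing \emph{sink} with no rewards. Put
\[
\eta=\frac\gamma{2H^2},\qquad\varepsilon'=2Nm\varepsilon,\qquad\zeta=\frac{256\,n_0N\varepsilon'}{H^2}.
\]
Note that $N\le\log_2A$. For large $c$, the assumption $\varepsilon\le(AH)^{-c}$ gives
\begin{equation}\label{eq:small}
\varepsilon'\le\frac{\eta\gamma^2}4,\qquad\zeta H\le\frac\eta{8n_0},\qquad\frac{12n_0N\varepsilon'}{\beta\eta H}\le\frac14,\qquad\eta,\zeta\le\frac1{4H}.
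\end{equation}

At the state of a variable $u$, the owner's first action is ``choice 1'' and its other actions are ``choice 0''. Every other agent receives the choice as its reward, and its action has no effect. Given a stationary profile, $p_u$ is the probability of choice 1. In the following rules, unspecified rewards are zero and unspecified probability goes to the sink.
\begin{itemize}
\item At a gate, choice 1 pays the owner $\beta\eta(\lambda_0)_+$ and moves to $w$ with probability $\eta(\lambda_w)_+$. Choice 0 does the same with $-\lambda$ in place of $\lambda$.
\item At a lookup $u$, choice 1 moves to $u^+$ and choice 0 moves to $u^-$.
\item At $u^\pm$, agent 1 receives $1$. Under the joint action $a$, the state stays put with probability $\beta\pm\zeta\chi(a)$. For each of the $n_0$ bit positions, it moves with probability $\eta/n_0$ to an address gate: the one holding that bit if the bit of $a$ is $1$, and the one holding its negation otherwise.
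\end{itemize}
The rewards do not depend on $\sigma$.

\begin{lemma}\label{lem:game}
If $\gap^i_\pi\le\varepsilon'$ at all $m$ states for all $i$, then all gates and lookups are satisfied.
\end{lemma}

\begin{proof}
Write $v^i=v^i_\pi\in[0,H]$. An agent's gain from changing its action for one stage is at most its gap at that state. Every value at a gate is at most $2$. For $i\ne1$ we have $v^i(u^\pm)\le\eta H^2$. Hence, whenever $i$ does not own the variable $u$,
\begin{equation}\label{eq:read}
p_u\le v^i(u)\le p_u+\gamma/2 .
\end{equation}

\emph{Gates.} By \eqref{eq:read}, the owner's advantage of choice 1 over choice 0 is within $\beta\eta\gamma/2$ of $\beta\eta\ell_u$. If $|\ell_u|\ge\gamma$, the worse choice therefore has probability at most $4\varepsilon'/(\eta\gamma)\le\gamma$.

\emph{Lookups.} Suppose $u$ addresses $a_*$, and consider one of the states $u^\pm$. By \eqref{eq:read}, agent $i$ values each of its address gates that agrees with $a_*^i$ at least $1/2$ more than the opposite gate. Whatever the others do, playing $a^i_*$ instead of another action thus gains at least
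\[
\frac{\beta\eta}{2n_0}-2\beta\zeta H\ge\frac{\beta\eta}{4n_0}.
\]
Let $g$ be the one-stage gain of $a^i_*$ over $\pi^i$. The state repeats with probability at least $\beta-\zeta$, and all gaps are nonnegative. So the Bellman inequality gives
\[
\gap^i_\pi(u^\pm)\ge g+\beta(\beta-\zeta)\gap^i_\pi(u^\pm),
\]
whence $g\le3\varepsilon'/H$. The joint action therefore differs from $a_*$ with probability at most $\phi=12n_0N\varepsilon'/(\beta\eta H)\le1/4$.

Let $Y(a)\in[0,2]$ be the average of $v^1$ over the $n_0$ address gates selected by $a$. Then
\[
v^1(u^\pm)=\frac{1+\beta\eta\,\E Y}{1-\beta^2\mp\beta\zeta\,\E\chi},
\]
where the expectations are under $\pi(u^\pm)$. Both numerators are within $\iota=2\beta\eta\phi=24n_0N\varepsilon'/H$ of $y=1+\beta\eta Y(a_*)\ge1$.

Suppose $\chi(a_*)=1$, so that $\E\chi\ge1/2$ at both states. With $\mu=1-\beta^2\in[1/H,2/H]$,
\[
v^1(u^+)-v^1(u^-)\ge\frac{y-\iota}{\mu-\beta\zeta/2}-\frac{y+\iota}{\mu+\beta\zeta/2}
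=\frac{y\beta\zeta-2\iota\mu}{\mu^2-\beta^2\zeta^2/4}\ge\frac{(128-96)\,n_0N\varepsilon'}4\ge8\varepsilon' .
\]
So choice 1 at $u$ has advantage at least $4\varepsilon'$, and $p_u\ge3/4$. The case $\chi(a_*)=-1$ is symmetric.
\end{proof}

\subsubsection*{Step 4: Inverting the permutation takes many samples}
Take $W=\lfloor(S-1)/m\rfloor\ge S/(4m)$ disjoint copies of the construction, with independent uniform permutations. Make the remaining states sinks. Let $\rho$ be uniform on the $Wm$ states of the copies.

In an $\varepsilon$-NE from $\rho$, the gaps of all agents at all these states sum to at most $NWm\varepsilon$. So at least half of the copies satisfy the hypothesis of Lemma \ref{lem:game}. Pick a copy uniformly at random, without telling the learner, and let $\sigma$ be its permutation. By Lemma \ref{lem:net}, the learner's output determines a list of at most two numbers that contains $\mathsf e$ with probability at least $1/4$.

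Say that a sample \emph{touches} $a$ if it is drawn at a state $u^\pm$ of this copy with joint action $a$. Flipping $\chi(a)$ moves mass $2\zeta$ between the self-loop and the sink. Bounding by the chi-square divergence, the resulting Kullback--Leibler divergence of one sample is at most
\[
4\zeta^2\Big(\frac1{\beta-\zeta}+\frac1{1-\beta-\eta-\zeta}\Big)\le16H\zeta^2=:D .
\]

Let $\mathsf e'$ be uniform and independent of everything else. Put $\mathsf w=\sigma(\mathsf e')$ and $\sigma'=\sigma\circ(\mathsf e\ \mathsf e')$. The map $(\sigma,\mathsf e')\mapsto(\sigma',\mathsf e)$ is an involution. So $\sigma'$ is uniform, and $\mathsf e$ is uniform and independent of $\sigma'$. The lookup tables for $\sigma$ and $\sigma'$ differ only at $\mathsf e$, $\mathsf e'$ and $\mathsf w$.

Let $k=\lfloor1/(600D)\rfloor$. Stop the learner just before it touches one of these three joint actions for the $(k+1)$-st time. Given the copy, all the permutations and $\mathsf e'$, the stopped runs under $\sigma$ and $\sigma'$ have divergence at most $3kD$. By Pinsker's inequality, their total variation distance is at most $1/20$.

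Let $\mathcal E$ be the event that the learner is stopped because of $\mathsf e$, or finishes without being stopped and lists $\mathsf e$. Put $\varrho=T/(WA(k+1))$. By Markov's inequality, a uniform joint action in a uniform copy, chosen independently of the run, is touched more than $k$ times with probability at most $\varrho$.

Under $\sigma$ this applies to each of $\mathsf e'$ and $\mathsf w$, so $\Pr(\mathcal E)\ge1/4-2\varrho$. Under $\sigma'$ it applies to $\mathsf e$, so $\Pr(\mathcal E)\le\varrho+2/A$. Hence $3\varrho\ge1/4-1/20-1/32$, and $\varrho\ge1/20$. Therefore
\[
T\ge\frac{WA}{12000\,D}\ge\frac{S\,A\,H^3}{C\,m^3n_0^2N^4\,\varepsilon^2}.
\]
Since $m$, $n_0$ and $N$ are $(\log A)^{O(1)}$, the theorem follows. \qed

\section{Conclusions}\label{sec:concl}

With independent restarts, observed actions and rewards, shared randomness and unlimited computation, self-play learns a stationary $\varepsilon$-NE from the starting distribution in $\tO(SAH^3/\varepsilon^2)$ transitions. In the range of Theorem \ref{thm:lower}, no learner does better by more than logarithmic factors, even with a simulator. So exploration and the instability of general-sum equilibria cost at most logarithms there, while the joint action space costs its full size.

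Three questions remain open.
\begin{enumerate}
\item Does a bound linear in $S$ hold along a single trajectory with neither restarts nor recurrence? Our proof uses the independence of the starting states from the critics' data.
\item Does the lower bound hold for all $\varepsilon$ up to $H$ divided by logarithmic factors? Our network needs polynomially small $\varepsilon$.
\item How many logarithms are needed? The factor $L^9$ and the constants are far too large to explain the iteration counts observed in \cite{ppb}.
\end{enumerate}

\end{document}
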